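\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb,amsfonts}
\def\a{\alpha}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\Ad{\operatorname{Ad}}
\def\ad{\operatorname{ad}}
\def\hf{\hfill{$\Box$}}

\begin{document}
\parskip 0.2 cm

\begin{center}
{\bf\Large Almost Everywhere Equality of Abel and Ces\`aro Limits in Optimal Control and Polynomial Growth}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
{\bf Abstract.} Shvartsman showed that the Ces\`aro and Abel limits of optimal values can differ, which forces a duality gap. Without control, Birkhoff's theorem excludes such a difference almost everywhere with respect to any invariant measure. We ask when the same holds with control. We consider systems without state constraints whose controls generate a unimodular locally compact group $G$ and have a reachable set with nonempty interior in $G$. If $G$ has polynomial growth, then for every ergodic invariant measure both limits exist almost everywhere and equal the value of a linear program with no duality gap. If $G$ is discrete or a connected Lie group, polynomial growth is also necessary for this to hold for all actions and costs. We also construct a smooth area-preserving system whose two limits exist and differ at almost every initial state.

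\section{Introduction}

We study the control system
\begin{equation}\label{sys}
y(t+1)=f(y(t),u(t)),\quad u(t)\in U,\quad t=0,1,\dots,\qquad y(0)=y,
\end{equation}
where the state space $Y$ and the control set $U$ are compact metric spaces and $f:Y\times U\to Y$ is continuous. Given a continuous cost $g:Y\times U\to\R$, put $M=\max|g|$ and
$$
V_T(y)=\frac1T\min_{u(\cdot)}\sum_{t=0}^{T-1}g(y(t),u(t)),\qquad
h_\a(y)=(1-\a)\min_{u(\cdot)}\sum_{t=0}^{\infty}\a^tg(y(t),u(t)),
$$
$$
J(y)=\inf_{u(\cdot)}\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}g(y(t),u(t)).
$$
The {\em Ces\`aro limit} is $\lim_{T\to\infty}V_T(y)$, and the {\em Abel limit} is $\lim_{\a\uparrow1}h_\a(y)$.

If one of these limits exists uniformly in $y$, then so does the other, and they agree \cite{LS}; see also \cite{Kh,OV}. Uniform convergence can be obtained from nonexpansivity \cite{QR}. Without uniformity the limits may differ. Shvartsman \cite{Sh} gave such an example with a compact state space and continuous data, and deduced that the linear program of \cite{BGS} can have a duality gap.

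Uniform convergence is a strong requirement. It fails for most chaotic systems even when there is no control. For uncontrolled systems the substitute is Birkhoff's theorem: the two limits exist and agree almost everywhere with respect to any invariant probability measure. The subject of this paper is whether optimal values obey the same theorem when all controls preserve a common measure.

We assume that the controls act invertibly, so that
$$
f(y,u)=\tau(u)y,
$$
where $G$ is a locally compact second countable group acting continuously on $Y$ and $\tau:U\to G$ is continuous. Let $S_n$ be the set of products of at most $n$ elements of $\tau(U)$, including the identity $e$. Put $S=\bigcup_nS_n$ and $B_n=(S_1\cup S_1^{-1})^n$. Our standing assumption is the following.

{\bf (A)} {\em $G$ is unimodular, $\tau(U)$ generates $G$ as a group, and $S_N$ has nonempty interior for some $N$.}

Any finite family of homeomorphisms satisfies (A), with $G$ the discrete group that it generates. Controllability, that is $S=G$, is not assumed. Haar measure is denoted by $|\cdot|$. The group has {\em polynomial growth} if $|B_n|$ is bounded by a polynomial in $n$. Examples are compactly generated nilpotent groups, compact groups and groups of Euclidean motions. A group of polynomial growth is unimodular and amenable \cite{Gui}, so it preserves some probability measure on $Y$.

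We prove three results.

\begin{itemize}
\item Under (A), if $G$ has polynomial growth and $\mu$ is an ergodic invariant probability measure, then both limits exist $\mu$-almost everywhere. They equal $J$ and the common value of a linear program and its dual (Theorem 1).
\item Under (A), suppose that $G$ is discrete, or is a connected Lie group, or that $S=G$. If $G$ does not have polynomial growth, then for some action, ergodic measure and continuous cost, both limits fail to exist at almost every state (Theorem 2). By Gromov's theorem \cite{Gro}, the discrete groups for which Birkhoff's theorem extends to optimal control are therefore exactly the virtually nilpotent ones.
\item There are three $C^\infty$ area-preserving maps of an annulus and a smooth cost for which both limits exist and differ at almost every initial state (Theorem 3).
\end{itemize}

The closest earlier results concern random media. For $G=\Z^d$, the existence of the Ces\`aro limit and its variational formulas are known in the language of last-passage percolation \cite{GRS,RSY}. Shape theorems for first-passage percolation on finitely generated groups of polynomial growth are proved in \cite{BT,CF,CL}, and homogenization on Carnot groups in \cite{DDMM}. In those noncommutative models every group element can be reached. Theorem 1 allows irreversible motion, a continuum of controls and any locally compact group of polynomial growth. We know of no earlier converse.

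The plan of the proof of Theorem 1 comes from \cite{KRV,KV}: use absolutely continuous stationary measures, pass to a limit of increments of approximate dual solutions, and show that this limit grows sublinearly. We prove the last step by a double averaging argument that needs no description of the limit shape or of the structure of $G$. The examples behind Theorem 2 superimpose sparse random structures at many scales, an idea used on lattices and in the plane in \cite{HM,Z}. Theorem 3 builds on the choice of speed in the examples of \cite{OV,QR,Sh}.

\section{Equality of the Limits}

Throughout this section (A) holds and $\mu$ is an ergodic $G$-invariant probability measure on $Y$. Subsets of $Y\times G$ carry the product of $\mu$ and Haar measure. We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

\subsection{Linear Programming Bounds}

As in \cite{BGS}, let $W$ be the set of probability measures $\gamma$ on $Y\times U$ such that
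$$
\int\big(\ph(f(y,u))-\ph(y)\big)\,d\gamma=0\quad\hbox{for all }\ph\in C(Y).
$$
We replace the constraint of \cite{BGS} that involves the initial state by absolute continuity:
$$
k^*=\inf\Big\{\int g\,d\gamma:\ \gamma\in W,\ \hbox{the $Y$-marginal of $\gamma$ is}\ll\mu\Big\}.
$$
The measures $\mu\times\delta_u$ are feasible, so $|k^*|\le M$. The dual value $d^*$ is the supremum of the numbers $c$ for which there is a Borel function $\eta:Y\to[-\infty,0]$, finite $\mu$-a.e., with
\begin{equation}\label{dual}
\eta(y)+c\le g(y,u)+\eta(f(y,u))\quad\hbox{for all }(y,u).
\end{equation}

{\bf Proposition 1.} {\em The function $J$ and the upper and lower limits of $V_T$ and $h_\a$ are constant $\mu$-a.e. All five constants lie in $[d^*,k^*]$, and $\liminf_TV_T=d^*$ a.e.}

{\bf Proof.} Let $v$ be one of the five functions. It is bounded and $\mu$-measurable; for $J$, note that $\{J<c\}$ is a projection of a Borel set. Using $u$ as the first control gives $v(y)\le v(\tau(u)y)$. The two sides have the same integral, so they agree a.e. Since $\tau(U)$ generates $G$, ergodicity makes $v$ constant a.e.

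For a bounded sequence,
\begin{equation}\label{abel}
(1-\a)\sum_{t\ge0}\a^ta_t=(1-\a)^2\sum_{T\ge1}\a^{T-1}\sum_{t<T}a_t.
\end{equation}
Hence $\liminf V_T\le\liminf h_\a\le\limsup h_\a\le J$. Clearly also $\limsup V_T\le J$.

Let $\gamma$ be feasible for $k^*$. Draw $y(0)$ from its marginal, and draw each $u(t)$ from the conditional law of $u$ under $\gamma$ given the state $y(t)$. Since $\gamma\in W$, this is a stationary process satisfying \eqref{sys}. By Birkhoff's theorem its average cost converges to a random variable with mean $\int g\,d\gamma$. This variable is at least $J(y(0))$. By absolute continuity, $J(y(0))$ almost surely equals the constant value of $J$. Thus $J\le k^*$ a.e.

Summing \eqref{dual} along a trajectory gives $T(V_T(y)-c)\ge\eta(y)$, so $\liminf V_T\ge d^*$ a.e. Conversely, if $c<\liminf V_T$ a.e., then $\eta=\inf_{T\ge0}T(V_T-c)$ is nonpositive, finite a.e., and satisfies \eqref{dual}. \hf

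It remains to prove that $\liminf V_T\ge k^*$ when $G$ has polynomial growth.

\subsection{Volume of Reachable Sets}

We use two results of \cite[Theorems 1.1 and 1.11]{Br}. If $G$ has polynomial growth, then $|B_n|/n^d$ has a finite positive limit for some integer $d\ge0$, and for every $q\in L^1(\mu)$
\begin{equation}\label{erg}
\frac1{|B_n|}\int_{B_n}q(xy)\,dx\to\int q\,d\mu\quad\hbox{for a.e. }y.
\end{equation}

{\bf Proposition 2.} {\em {\rm(a)} If $G$ has polynomial growth, then $|S_n|\ge cn^d$ for some $c>0$ and all $n\ge N$.

{\rm(b)} If $G$ does not have polynomial growth, then $\sup_{n\ge N}|S_{2n}|/|S_n|=\infty$.}

The proof is given in the Appendix. For discrete groups, compare \cite{Gri}.

\subsection{Approximate Dual Solutions}

Fix a countable dense set $U_0\subset U$. We use Koml\'os' theorem \cite{Kom}: a bounded sequence in $L^1$ of a finite measure has a subsequence such that the arithmetic means of every further subsequence converge a.e. to one and the same integrable function.

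{\bf Proposition 3.} {\em There are functions $\eta_j\in C(Y)$ and a Borel function $F:Y\times S\to\R$ with the following properties, where $D_j(y,s)=\eta_j(sy)-\eta_j(y)$.

{\rm(a)} For each $n$, $F$ is integrable on $Y\times S_n$, and both $(D_j+2Mn)_-$ and $(F-D_j)_+$ tend to zero in $L^1(Y\times S_n)$.

{\rm(b)} For each $w\in S$ and $m\ge N$, for a.e. $y$ we have $D_j(y,w)\to F(y,w)$ and
\begin{equation}\label{smear}
F(y,w)\le4Mm+\frac1{|S_m|^2}\int_{S_m}\int_{S_m}F(a^{-1}y,bwa)\,da\,db.
\end{equation}

{\rm(c)} If $u(0),\dots,u(n-1)\in U_0$ and $w=\tau(u(n-1))\cdots\tau(u(0))$, then for a.e. $y$
\begin{equation}\label{cost}
\sum_{t<n}g(y(t),u(t))\ge nk^*-F(y,w).
\end{equation}}

{\bf Proof.} For each $n$, select in a Borel way a control word of length at most $n$ representing each $s\in S_n$. This is possible because a continuous surjection of compact metric spaces has a Borel section. For Borel $A\subset U$, let $\nu_n(A)$ be the integral over $s\in S_n$ of the number of letters of the selected word that lie in $A$. Choose a probability measure $\nu$ on $U$ that dominates a positive multiple of each $\nu_n$ and has an atom at each point of $U_0$.

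In $L^1(\mu\times\nu)$, consider the convex cone of functions
$$
\eta(f(y,u))-\eta(y)-q(y,u),\qquad\eta\in C(Y),\quad q\ge0.
$$
Its closure contains $k^*-g$. Otherwise separation gives $p\in L^\infty(\mu\times\nu)$ with
$$
p\ge0,\qquad\int p\,(\eta\circ f-\eta)=0\ \hbox{ for all }\eta\in C(Y),\qquad\int p\,(k^*-g)>0.
$$
After normalization, $p$ would be the density of a feasible measure of cost less than $k^*$. Hence there are $\eta_j\in C(Y)$ such that
$$
E_j:=(k^*-g-\eta_j\circ f+\eta_j)_+\to0\quad\hbox{in }L^1(\mu\times\nu).
$$

Summing along the selected word for $s\in S_n$ gives
$$
D_j(y,s)\ge-2Mn-\sum_tE_j(y(t),u(t)).
$$
By invariance of $\mu$, the integral of the last sum over $Y\times S_n$ is $\int E_j\,d(\mu\times\nu_n)$. Thus $(D_j+2Mn)_-\to0$ in $L^1(Y\times S_n)$. Since $\int D_j(y,s)\,d\mu(y)=0$, the sequence $D_j$ is bounded in this space.

Apply Koml\'os' theorem with a diagonal argument in $n$, and replace the $\eta_j$ by the arithmetic means of the resulting subsequence. By convexity we still have $E_j\to0$ in $L^1$, so the preceding paragraph remains valid. Now $D_j$ converges a.e. on each $Y\times S_n$ to an integrable function. Passing to a subsequence, we may also assume that $E_j\to0$ a.e. Define $F=\lim D_j$ wherever this limit exists and is finite, and $F=0$ elsewhere.

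We have $F\ge-2Mn$ a.e. on $Y\times S_n$, and
$$
(F-D_j)_+\le\big(F+2Mn-(D_j+2Mn)_+\big)_++(D_j+2Mn)_-.
$$
The first term on the right tends to zero a.e. and is dominated by $F+2Mn$. This proves (a).

Fix $w\in S$. For $a,b\in S_m$,
$$
D_j(y,w)=D_j(a^{-1}y,bwa)-D_j(a^{-1}y,a)-D_j(wy,b).
$$
By invariance of $\mu$ and of Haar measure, for a.e. $(y,a,b)$ all three terms on the right converge to the corresponding values of $F$, and the last two of these values are at least $-2Mm$. So the left side converges for a.e. $y$. Integrating over $(a,b)$ proves (b).

Each $u\in U_0$ is an atom of $\nu$, so $E_j(y,u)\to0$ for a.e. $y$. Summing the inequality $g+\eta_j\circ f-\eta_j\ge k^*-E_j$ along the word and using (b) proves (c). \hf

The next proposition bounds $F$ on a whole block of $L$ steps, with an error whose mean does not grow with $L$.

{\bf Proposition 4.} {\em For every $L\ge1$ there are $\beta\in C(Y)$ and a Borel function $q\ge0$ with $\int q\,d\mu\le4MN+1$ such that, for each $w\in S_L$,
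$$
F(y,w)\le\beta(wy)-\beta(y)+q(y)\quad\hbox{for a.e. }y.
$$}

{\bf Proof.} Put
$$
\beta_j(y)=\frac1{|S_N|}\int_{S_N}\eta_j(by)\,db,\qquad
\bar\beta_j(y)=\frac1{|S_N|}\int_{S_N}\eta_j(a^{-1}y)\,da,
$$
$$
r_j(y)=\frac1{|S_N|^2}\int_{S_N}\int_{S_{L+2N}}(F-D_j)_+(a^{-1}y,s)\,ds\,da.
$$
Use \eqref{smear} with $m=N$, the bound $F\le D_j+(F-D_j)_+$, and the substitution $s=bwa$ for fixed $a$. For each $w\in S_L$ this gives, a.e.,
$$
F(y,w)\le\beta_j(wy)-\beta_j(y)+q_j(y),\qquad q_j=(4MN+\beta_j-\bar\beta_j)_++r_j.
$$
By Proposition 3(a), $\int r_j\,d\mu\to0$. Moreover,
$$
4MN+\beta_j(y)-\bar\beta_j(y)=\frac1{|S_N|}\int_{S_N}\Big(\big(D_j(y,a)+2MN\big)+\big(D_j(a^{-1}y,a)+2MN\big)\Big)da.
$$
This function has integral $4MN$, and its negative part tends to zero in $L^1(\mu)$ by Proposition 3(a). Hence $\int q_j\,d\mu\to4MN$, and we take $j$ large. \hf

\subsection{The Ergodic Theorem}

{\bf Theorem 1.} {\em Assume {\rm(A)}, and let $G$ have polynomial growth. For every ergodic invariant probability measure $\mu$ and every continuous cost $g$,
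$$
\lim_{T\to\infty}V_T(y)=\lim_{\a\uparrow1}h_\a(y)=J(y)=k^*=d^*\quad\hbox{for $\mu$-a.e. }y.
$$
Consequently, the two limits exist and agree almost everywhere with respect to every invariant probability measure.}

{\bf Proof.} Fix $\ve\in(0,1)$ and put $m=\lfloor\ve n\rfloor$. By Proposition 2(a), there is a constant $K$ depending on $\ve$ such that
$$
|S_{3n}|\le|B_{4n}|\le K|S_m|
$$
for all large $n$. Fix $L$, take $\beta$ and $q$ from Proposition 4, and put
$$
C=2\max|\beta|,\qquad I=\lceil3n/L\rceil,\qquad Q_n(y)=\frac1{|B_{4n}|}\int_{B_{4n}}q(xy)\,dx.
$$

Let $s\in S_{3n}$. Write $s=w_I\cdots w_1$ with $w_i\in S_L$, so that the partial products $s_i=w_i\cdots w_1$ lie in $S_{3n}$. By Proposition 3(b), $F(z,s)=\sum_iF(s_{i-1}z,w_i)$ for a.e. $z$. Proposition 4 therefore gives
$$
F(z,s)_+\le C+\sum_{i=0}^{I-1}q(s_iz)\quad\hbox{for a.e. }z.
$$
Put $z=a^{-1}y$ and average over $a\in S_m$. The map $a\mapsto s_ia^{-1}$ preserves Haar measure and takes $S_m$ into $B_{4n}$. Hence
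\begin{equation}\label{av}
\frac1{|S_m|}\int_{S_m}F(a^{-1}y,s)_+\,da\le C+IKQ_n(y).
\end{equation}
For each $s\in S_{3n}$ this holds for a.e. $y$. By Fubini's theorem, for a.e. $y$ it holds for a.e. $s\in S_{3n}$.

Now let $w\in S_n$. In \eqref{smear}, replace the integrand by its positive part, substitute $s=bwa$ for fixed $a$, and enlarge the range of $s$ to $S_{3n}$. By \eqref{av},
$$
F(y,w)\le4M\ve n+K\big(C+IKQ_n(y)\big)\quad\hbox{for a.e. }y.
$$
The right side does not depend on $w$.

There are only countably many words in $U_0$. So for a.e. $y$ this bound and \eqref{cost} hold for all of them and all large $n$. By continuity, restricting the controls to $U_0$ does not change the infimum defining $V_n$. Using \eqref{erg}, we obtain
$$
\liminf_{n\to\infty}V_n(y)\ge k^*-4M\ve-\frac{3K^2(4MN+1)}L\quad\hbox{for a.e. }y.
$$
Let $L\to\infty$ and then $\ve\to0$. This gives $\liminf V_n\ge k^*$ a.e., and Proposition 1 yields the stated equalities. The last assertion follows by ergodic decomposition, since the set where the limits exist and agree is Borel. \hf

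The equality with $J$ means that, from almost every state, a single control is nearly optimal for all long horizons and all discount factors close to one. The exceptional set cannot be removed, as the uncontrolled shift on $\{0,1\}^{\Z}$ shows.

\section{Examples}

We first construct examples on groups of faster than polynomial growth, keeping assumption (A). We then give a smooth example on an annulus.

\subsection{Random Costs}

A {\em random cost} is a random function $\omega:G\times U\to[-M,M]$, for some constant $M$, with two properties. Its law is invariant under the action $(z\omega)(x,u)=\omega(xz,u)$ of $G$. Also, $|\omega(zx,u')-\omega(x,u)|$ is small when $z$ is near $e$ and $u'$ is near $u$, uniformly in $x$, $u$ and the realization.

Let $Y$ be the set of all functions with the same bound and the same modulus of continuity, with the topology of uniform convergence on compact sets. By the Arzel\`a--Ascoli theorem, $Y$ is a compact metrizable space, and $G$ acts on it continuously. With $g(\omega,u)=\omega(e,u)$, the cost of the first $T$ steps from the state $\omega$ is
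$$
\Sigma_T=\sum_{t<T}\omega(x_t,u_t),\qquad x_0=e,\quad x_{t+1}=\tau(u_t)x_t.
$$

Call the random cost {\em divergent} if, with positive probability, neither $V_T$ nor $h_\a$ converges. In that case some ergodic component $\mu$ of its law gives this event positive measure. By Proposition 1, the event then has full $\mu$-measure, and $d^*<k^*$.

In both constructions below there are integers $\ell_k\to\infty$ such that, almost surely and for all large $k$, every trajectory satisfies
\begin{equation}\label{low}
\Sigma_T\ge-2\ell_k\quad\hbox{for all }T\le k^2\ell_k.
\end{equation}
Then $V_{k\ell_k}\ge-2/k$. For $1-\a=1/(k\ell_k)$, formula \eqref{abel} gives $h_\a\ge-2/k-M(k+1)\exp(-k)$. So both upper limits are nonnegative. To prove divergence it suffices to show that, with positive probability, both lower limits are negative.

\subsection{Potential Wells}

{\bf Proposition 5.} {\em Suppose that $\limsup_{\ell\to\infty}|S_{K\ell}|/|B_{2\ell}|=\infty$ for some integer $K$. Then there is a divergent random cost.}

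{\bf Proof.} Choose increasing integers $\ell_k$ and numbers $\lambda_k>0$ with
$$
\ell_{k+1}\ge k^2\ell_k,\qquad\lambda_k|B_{2\ell_k}|\le2^{-k},\qquad\lambda_k|S_{K\ell_k}|\ge k.
$$
Let $C_k$ be independent Poisson processes on $G$ with intensities $\lambda_k$. By the Borel--Cantelli lemma, almost surely $C_k$ misses $B_{2\ell_k}$ and meets $S_{K\ell_k}$ for all large $k$.

Write $\|x\|=\min\{n:x\in B_n\}$ and put
$$
\ph_0(x)=-\sup_k\sup_{c\in C_k}\big(\ell_k-\|xc^{-1}\|\big)_+.
$$
For large $k$, the processes $C_j$ with $j>k$ contribute nothing on $B_{\ell_{k+1}}$. Thus $\ph_0\ge-\ell_k$ on that set. In particular $\ph_0$ is finite, and $|\ph_0(zx)-\ph_0(x)|\le\|z\|$.

Take a continuous compactly supported probability density $\chi$ on $G$ and set
$$
\ph(x)=\int\chi(z)\ph_0(zx)\,dz,\qquad\omega(x,u)=\ph(\tau(u)x)-\ph(x).
$$
The difference $\ph-\ph_0$ is bounded by a deterministic constant. For $z$ near $e$, $|\ph(zx)-\ph(x)|$ is at most a deterministic constant times the $L^1$ distance between $\chi$ and $\chi(\cdot\,z^{-1})$. Hence $\omega$ is a random cost. Since $\Sigma_T=\ph(x_T)-\ph(e)$, it satisfies \eqref{low}.

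For large $k$, write $\ell=\ell_k$ and take a trajectory that reaches a point of $C_k$ at a time $t_0\in(2\ell,K\ell]$. Along it, $\Sigma_T\le O(1)$ for all $T$, and $\Sigma_T\le-\ell/2+O(1)$ for $t_0\le T\le t_0+\ell/2$. The constants do not depend on $k$. Using \eqref{abel} for the second bound, we get
$$
V_{t_0}\le-\frac1{2K}+o(1),\qquad h_{1-1/\ell}\le-\frac14\exp(-K-1)+o(1).
$$
Both lower limits are negative. \hf

\subsection{One-Way Roads}

When $S\ne G$, we have no comparison of $S_n$ with $B_n$ strong enough to apply Proposition 5 to every discrete group. The next construction uses only the sets $S_n$.

{\bf Proposition 6.} {\em Suppose that $G$ is discrete, does not have polynomial growth, and $S\ne G$. Then there is a divergent random cost.}

{\bf Proof.} Some $p\in\tau(U)$ satisfies $p^{-1}\notin S$, and therefore $e\notin SpS$. Fix a small $\delta>0$. By Proposition 2(b), the ratios $|S_{9\ell}|/|S_{3\ell}|$ are unbounded. So we can choose $\ell_k$ and $\lambda_k\in(0,1)$ such that, with $\ve_k=\lambda_k|S_{3\ell_k}|$,
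$$
\ell_{k+1}\ge2\ell_k,\qquad\lambda_k|S_{9\ell_k}|\to\infty,\qquad\sum_k\ve_k\le\delta,\qquad|S_{k^2\ell_k}|\sum_{j>k}\ve_j\le2^{-k}.
$$

Declare each pair $(c,k)$, $c\in G$, to be a {\em centre of order $k$} independently with probability $\lambda_k$. Its {\em road} is $\{p^ic:1\le i\le\ell_k\}$, and its {\em zone} is $S_{3\ell_k}pc$. The zone contains the road and all points reachable from it within $2\ell_k$ steps. A given point lies in a zone of order $k$ with probability at most $\ve_k$.

Put $\omega(x,u)=-1$ if $\tau(u)=p$ and $x$ lies on the road of a centre, but in no zone of another centre of the same or higher order. We call this a {\em reward} of that centre. For all other pairs, put $\omega(x,u)=1$ if $x$ lies in some zone, and $\omega(x,u)=0$ otherwise. This defines a random cost.

{\em Proof of \eqref{low}.} After applying $p$ at a point, a trajectory never returns to that point. So it collects at most $\ell_j$ rewards from any one centre of order $j$. Suppose that such a reward is followed by another within $2\ell_j$ steps. The second reward is collected inside the zone of the first centre. It therefore belongs to the same centre or to a centre of strictly higher order. If there is no such second reward, each of these $2\ell_j$ steps costs $1$.

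Split the rewards collected before time $T$ into groups at the gaps of this second kind. Each group uses at most one centre of each order. If its last reward has order $j$, it contains at most $\ell_1+\dots+\ell_j\le2\ell_j$ rewards. Thus every group except the last is paid for by the gap that follows it. By the Borel--Cantelli lemma, almost surely $S_{k^2\ell_k}$ meets no zone of order greater than $k$, for all large $k$. This proves \eqref{low}.

{\em The lower limits.} Write $\ell=\ell_k$. With probability tending to one, $S_{9\ell}$ contains a centre of order $k$. Let $c$ be the first such point in a fixed enumeration. Follow a fixed word of length $t_0\le9\ell$ to $c$, and then apply $p$ forever. Since $e\notin SpS$, the points $x_0,\dots,x_{t_0}$ lie outside the zone of $(c,k)$.

Let $R$ be the number of times $t\le10\ell$ at which $x_t$ lies in the zone of another centre. Conditioning on $c$ does not increase the probability that any other pair is a centre. So the conditional mean of $R$ is at most $11\delta\ell$, and $R\le22\delta\ell$ with conditional probability at least $1/2$. Hence, with positive probability, this occurs for infinitely many $k$.

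Apart from these $R$ times, the cost is $0$ for $t\le t_0$, is $-1$ for $t_0<t\le t_0+\ell$, and is at most $1$ afterwards. Each exceptional time adds at most $2$. Choosing $\a$ with $\a^\ell=1/4$, we obtain
$$
V_{t_0+\ell+1}\le-\frac{1-44\delta}{11},\qquad h_\a\le-\frac12\,4^{-10}+44\,\delta\ln4.
$$
Both bounds are negative when $\delta$ is small. \hf

\subsection{Necessity of Polynomial Growth}

{\bf Proposition 7.} {\em Assume {\rm(A)}. If $G$ is a connected Lie group that does not have polynomial growth, then $|S_n|\ge\exp(cn)$ for some $c>0$ and all large $n$.}

The proof is given in the Appendix.

{\bf Theorem 2.} {\em Let $G$, $U$ and $\tau$ satisfy {\rm(A)}. Suppose that $G$ is discrete, or is a connected Lie group, or that $S=G$. Each of the following statements, required for all compact metric $G$-spaces, all ergodic invariant probability measures and all continuous costs, is equivalent to polynomial growth of $G$:

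{\rm(a)} the Ces\`aro limit exists almost everywhere;

{\rm(b)} the Abel limit exists almost everywhere;

{\rm(c)} both limits exist and agree almost everywhere;

{\rm(d)} $d^*=k^*$.}

{\bf Proof.} Polynomial growth implies (a)--(d) by Theorem 1. Suppose that $G$ does not have polynomial growth. By Section 3.1, it suffices to find a divergent random cost.

If $S=G$, the increasing open sets $S_n\operatorname{int}S_N$ cover $G$. By compactness, $B_1\subset S_{N'}$ for some $N'$. The ratios $|B_{4\ell}|/|B_{2\ell}|$ are unbounded, since otherwise the growth would be polynomial. So Proposition 5 applies with $K=4N'$.

If $G$ is a connected Lie group, Proposition 7 shows that Proposition 5 applies for large $K$, because $|B_n|$ grows at most exponentially. In the remaining case $G$ is discrete and $S\ne G$, and Proposition 6 applies. \hf

\subsection{A Smooth Area-Preserving System}

In the preceding examples the limits do not exist. We now show that an invariant measure also permits them to exist and differ. As in \cite{Sh}, the controller selects a speed and then crosses a band of low cost at that speed.

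Let $Y=(\R/12\Z)\times[0,1]$, with coordinates $(x,v)$ and $x\in[-1,11)$. Call the interval $(-1,0)$ the {\em gate}, and put $\xi=x+1/2$. Choose a smooth function $b(x)$ that vanishes outside the gate, has the sign of $\xi$ inside it, and equals $\xi\ln2$ for $|\xi|\le1/4$. Choose a smooth function $\psi(v)$ that equals $v$ on $[0,1/2]$, is positive on $(0,1)$, and vanishes at $1$. Let $\Phi$ be the time-one map of
$$
\dot x=\psi'(v)b(x),\qquad\dot v=-\psi(v)b'(x).
$$
It preserves area and the function $H=\psi(v)b(x)$, and is the identity outside the gate. For $|\xi|\le1/8$ and $v\le1/2$, it sends $(\xi,v)$ to $(2\xi,v/2)$.

Let $U=\{-1,0,1\}$. The control $0$ applies the shear $(x,v)\mapsto(x+v,v)$, and the controls $\pm1$ apply $\Phi^{\pm1}$. Take a smooth function $r(x)$ with values in $[0,1]$, vanishing outside $[1,2]$, with $\int r\ge0.9$. Put $g=1-r(x)$ for $u=0$ and $g=1$ otherwise. We call $1-g$ the reward. Define
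$$
\rho=\max_{0<z\le11}\frac1z\int_0^zr(x)\,dx,\qquad
\sigma(p)=\frac{\int_0^{11}\exp(-px)r(x)\,dx}{\int_0^{11}\exp(-px)\,dx},\qquad\sigma=\sup_{p>0}\sigma(p).
$$

{\bf Theorem 3.} {\em For this system, at every initial state with irrational $v$,
$$
\lim_{T\to\infty}V_T=1-\rho\le0.55<\frac23\le1-\sigma=\lim_{\a\uparrow1}h_\a.
$$}

{\bf Proof.} Taking $z=2$ gives $\rho\ge0.45$. With $s=\exp(-p)$ we have
$$
\sigma(p)\le\frac{s-s^2}{1-s^{11}}\le\frac s{1+s+s^2}\le\frac13.
$$
Also $\sigma(\ln2)\ge1/4-(\ln2)/20>1/5$.

{\em Upper bounds on the reward.} Outside the gate, the controls $\pm1$ only postpone later rewards, so we may assume that they are not used there. The speed $v$ stays in $(0,1)$, so the gate cannot be skipped. After an initial segment of bounded length, a trajectory consists of unrewarded stays in the gate and of {\em passages} through $[0,11]$. A passage has constant speed $v$, starts in $[0,v)$, and has $n$ steps with $|nv-11|\le v$.

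Fix $\delta>0$. A passage with $v>\delta$ has at most $12/\delta$ steps. Its mean reward is at most $(1/v+1)/(11/v-1)\le1/5$, and its discounted mean reward is at most $1/5+o(1)$ as $\a\uparrow1$.

For $v\le\delta$, comparison with an integral shows that every initial part of the passage has mean reward at most $\rho+O(v)$. Its discounted mean reward is
\begin{equation}\label{pass}
\frac{\sum_{t<n}\a^tr(x(t))}{\sum_{t<n}\a^t}=\sigma(p)+O(v),\qquad p=-\frac{\ln\a}v,
\end{equation}
where $t$ is counted from the start of the passage. The error is uniform in $p$. Indeed, $\a^t$ is proportional to the integral of $\exp(-px)$ over $[tv,(t+1)v]$, and $r$ is Lipschitz. Since $\exp(-px)$ decreases, replacing the endpoint $nv$ by $11$ changes the normalized weights by $O(v)$.

Summing over passages and letting $\delta\to0$ gives $\liminf V_T\ge1-\rho$ and $\liminf h_\a\ge1-\sigma$.

{\em Steering.} Call a state {\em ready} if $0<v\le1/8$ and $-v\le\xi\le0$. Call it a {\em base} state if in addition $v\ge1/16$. From an initial state with irrational $v$, shears bring $\xi$ arbitrarily close to $0$ from the left. On the line $\xi=0$, iterates of $\Phi$ drive $v$ to $0$. By continuity a ready state can be reached, and iterates of $\Phi^{-1}$ then give a base state.

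Fix a small $\ve>0$, and let $o_\ve(1)$ denote quantities that tend to zero with $\ve$. We claim the following for all sufficiently small $w>0$. From any base state, a passage with speed $(1+o_\ve(1))w$ can be started within $3\ve/w$ steps. From the end of that passage, a base state can be reached within $3\ve/w$ steps. In the proof, constants in $O(\cdot)$ may depend on $\ve$.

Put $H_0=wb(-\ve)$. The map $\Phi$, followed by at most three shears, takes a ready state to a ready state with half the speed. Repeat this until $\ve H_0/4<v^2\le\ve H_0$. Each shear now increases $H=v\xi\ln2$ by $v^2\ln2$. After $O(1)$ shears we therefore have $H_0\le H\le(1+\ve)H_0$, and $\xi$ is positive and of order $\sqrt w$.

Next apply $\Phi$ until $x\ge-\ve$ for the first time. The speed $v=H/b(x)$ stays small, and the total number of steps so far is $O(|\ln w|)$. Along this flow, $\frac d{dt}\ln b(x)=b'(x)$, which is $o_\ve(1)$ on $[-\ve,0]$. So the final speed is $(1+o_\ve(1))w$, and at most $2\ve/w+1$ shears leave the gate.

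After the passage, shear until $x\ge-1+\ve$, which takes at most $2\ve/w+1$ steps. Then iterate $\Phi^{-1}$. The coordinate $\xi$ increases towards $0$, while $|H|$ is constant and of order $w$. After $O(|\ln w|)$ steps the speed enters $[1/16,1/8]$, with $\xi<0$ and $|\xi|=O(w)$. This is a base state, and the claim follows.

{\em Lower bounds on the reward.} For the horizon $T$, take $w=z/T$, where $z$ attains $\rho$. One passage then gives mean reward at least $\rho-o_\ve(1)-o(1)$ as $T\to\infty$.

For the discounted problem, fix $p$, take $w=-(\ln\a)/p$, and repeat passages forever. For $\a$ near one, each stay in the gate lasts at most $6\ve/w$ steps and precedes a passage of at least $10/w$ steps. The ratio of their discounted weights is at most
$$
\frac{\exp(6\ve p)-1}{1-\exp(-10p)}=o_\ve(1).
$$
By \eqref{pass}, the discounted reward is at least $\sigma(p)-o_\ve(1)-o(1)$ as $\a\uparrow1$. Letting $\ve\to0$ and taking the supremum over $p$ completes the proof. \hf

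The value functions in this example are continuous. By Proposition 2.3 and Theorem 3.1 of \cite{BGS}, the linear program of that paper therefore has a duality gap at Lebesgue-almost every initial state.

\section{Appendix}

{\bf Proof of Proposition 2.} We apply the isoperimetric argument of \cite{CSC} to the sets $S_n$. We claim that, for $n\ge N$ and $r\ge1$,
\begin{equation}\label{iso}
|B_r|\ge2|S_n|\quad\Longrightarrow\quad|S_{n+1}|\ge\Big(1+\frac1{2r}\Big)|S_n|.
\end{equation}
The function $\Delta(x)=|xS_n\setminus S_n|$ satisfies $\Delta(x^{-1})=\Delta(x)$ and $\Delta(xx')\le\Delta(x)+\Delta(x')$. On $S_1$ it is at most $|S_{n+1}|-|S_n|$. So on $B_r$ it is at most $r(|S_{n+1}|-|S_n|)$. On the other hand, $\int_G|xS_n\cap S_n|\,dx=|S_n|^2$. If $|B_r|\ge2|S_n|$, some $x\in B_r$ therefore has $\Delta(x)\ge|S_n|/2$. This proves \eqref{iso}.

(a) The case $d=0$ follows from $|S_N|>0$. For $d\ge1$, we can apply \eqref{iso} with $r\le C|S_n|^{1/d}$, where $C$ does not depend on $n$. Hence $|S_{n+1}|^{1/d}-|S_n|^{1/d}$ is bounded below by a positive constant, and (a) follows.

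(b) Suppose that $|S_{2n}|\le K|S_n|$ for all $n\ge N$. Then $|S_n|$ is polynomially bounded, and some $j\in[n,2n)$ satisfies $|S_{j+1}|\le K^{1/n}|S_j|$. For small $c>0$ and large $n$, we have $K^{1/n}<1+1/(2r)$ with $r=\lfloor cn\rfloor$. By \eqref{iso}, $|B_{\lfloor cn\rfloor}|<2|S_{2n}|$. Thus $G$ has polynomial growth. \hf

{\bf Proof of Proposition 7.} A connected Lie group has polynomial growth if and only if all operators $\ad X$ have purely imaginary spectrum \cite{Gui,Jen}. So some $\Ad x$, $x\in G$, has an eigenvalue off the unit circle.

We first show that such an element exists in $S$. Suppose not, and consider an irreducible subquotient of the complexified adjoint representation. It is irreducible for $S$, since $S$ generates $G$. By Burnside's theorem, the image of $S$ spans all matrices. The traces of all products $ss'$ with $s,s'\in S$ are bounded, so this image is bounded. Its determinants have modulus one. Its closure is therefore a compact semigroup of invertible matrices, hence a compact group, and it contains the image of $G$. Since this holds for every irreducible subquotient, all eigenvalues of all $\Ad x$ have modulus one, a contradiction.

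Unimodularity gives $|\det\Ad s|=1$. So there are $s\in S$ and a nonzero complex-valued linear functional $\phi$ on the Lie algebra with $\phi\circ\Ad s=\theta\phi$ and $|\theta|>1$. The functional $\phi$ vanishes on the centre, where $\Ad s$ acts trivially.

Let $O'$ be the exponential of a small ball in the Lie algebra, and put
$$
Z_n=\{x\in O':s^nxs^{-n}\in O'\}.
$$
For $x\in Z_n$, write $x=\exp X$ and $s^nxs^{-n}=\exp X'$ with $X,X'$ in that ball. The matrices $\ad((\Ad s)^nX)$ and $\ad X'$ have the same exponential, and both have spectrum near zero. They are therefore equal, so $(\Ad s)^nX-X'$ is central. Applying $\phi$ gives $|\phi(X)|\le C|\theta|^{-n}$. Hence $|Z_n|\le C'|\theta|^{-n}$.

Take a compact set $O\subset S_N$ of positive measure with $OO^{-1}\cup O^{-1}O\subset O'$. If $as^nb=a's^nb'$ with $a,b,a',b'\in O$, then $b\in Z_nb'$. So the convolution of the indicators of $Os^n$ and $O$ is at most $|Z_n|$. Its integral is $|O|^2$, and it vanishes outside $Os^nO$. Thus
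$$
|Os^nO|\ge|O|^2|\theta|^n/C'.
$$
If $s\in S_k$, then $Os^nO\subset S_{kn+2N}$, which proves the proposition. \hf

\end{document}
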